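# SHARP STEP BOUNDS FOR AUSLENDER'S PROJECTION ALGORITHM AND ITS RELAXED VERSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auslender's algorithm for variational inequalities in $\mathbb R^n$ takes projected steps along $-f/\|f\|$. Yang proved its convergence with steps bounded away from zero when $f$ is continuous, nonvanishing, weakly co-coercive and coercive. We replace the last two hypotheses by conditions on the direction of $f$ alone: every solution is a Minty solution, and a ball of radius $R$ touching one solution lies in all the Minty half-spaces. In the Euclidean metric, the iterates then converge for all non-summable steps with supremum below $R$, and $R$ cannot be increased. For solvable problems with a nonvanishing $\gamma$-co-coercive mapping, the exact bound is $2\gamma\|f(x^*)\|$, endpoint included. We also answer Yang's question on Fukushima's relaxed version. Under his hypotheses, with all but nonvanishing extended to $\mathbb R^n$, and for a convex constraint with a Slater point, it converges with small non-vanishing steps if each solution lies in a ball contained in the feasible set. This condition cannot be omitted, and we find the sharp local step bound.

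*Mathematics Subject Classification.* 90C33, 65K15, 90C25.

*Key words and phrases.* Variational inequality, normalized projection algorithm, relaxed projection, weak co-coercivity, ball condition.

## 1. Introduction.

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f:C\to\mathbb R^n$. The variational inequality problem asks for $x\in C$ with

$$\langle f(x),y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$

Its solution set is denoted by $S$. The standard reference is [6].

Auslender [1] proposed to move a prescribed length $\rho_k$ along $-f/\|f\|$ and project onto $C$. Fukushima [7] replaced $C$ by a half-space containing it. Both assumed strong monotonicity and $\rho_k\to0$. Later analyses of these iterations and their variants relax the monotonicity or the choice of half-space, but keep vanishing steps [2, 4, 15].

Yang [14, Theorem 3.5] obtained convergence of Auslender's algorithm with $\inf\rho_k>0$. He assumed weak co-coercivity (see also [18]) and a coercivity condition, and his step bound involves the minimum of $\|f\|$, weighted by the co-coercivity modulus, over a region containing the late iterates. The classical theorem for $\gamma$-co-coercive mappings [6, 12] similarly covers normalized steps below $2\gamma\inf_C\|f\|$. Yang closed by conjecturing that the relaxed version also converges with non-vanishing steps, under some further condition which he left open.

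Other schemes permit non-vanishing steps by changing the iteration. The adaptive methods of [11, 13] treat locally Lipschitz monotone mappings, using averaging or reflection and exact projections. The methods of [3, 9] use half-spaces only, but need an extragradient step and a constraint with Lipschitz gradient. The linearized-constraint methods of [16, 17] also assume smooth constraints, and [5] allows nonsmooth constraints at the price of an oracle for the Minty gap.

We keep the two original iterations. Throughout, $f$ is continuous and does not vanish on $C$, and $S\ne\emptyset$. Our results are as follows.

- Theorem 3.3 proves convergence of Auslender's algorithm under a ball condition at one solution and the Minty property of the solutions. It needs neither monotonicity, Lipschitz continuity nor coercivity, and its step bound is sharp.
- Theorem 3.4 removes the coercivity condition from Yang's theorem. The step bound is uniform on bounded sets of starting points, and on all of $C$ when $S$ is bounded. For co-coercive mappings the exact bound involves $\|f\|$ only at the solutions.
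- Theorem 4.2 proves Yang's conjecture for a possibly nonsmooth convex constraint with a Slater point. The further condition is that each solution lies in a ball contained in $C$. Example 4 gives a family of problems in which this condition is also necessary.

Balls inscribed in sublevel sets are a classical tool for normalized subgradient methods (see [10]), and a related one-point smoothness condition for unconstrained minimization is studied in [8]. Our main observation is that the iterates approach the *center* of a suitable ball monotonically, although this center is infeasible.

Section 2 states the assumptions and algorithms. Sections 3 and 4 treat Auslender's algorithm and the relaxed version, respectively. Section 5 concludes.

## 2. Assumptions and Algorithms.

We write $\|\cdot\|$ for the Euclidean norm and $B(z,M)$, $\bar B(z,M)$ for open and closed balls. Put $u(x)=f(x)/\|f(x)\|$, with $u(x)=0$ if $f(x)=0$. The hypotheses of [14] are these.

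**(A)** $f$ is continuous.

**(B)** (Weak co-coercivity.) For some positive continuous function $g$,
$$\langle f(x)-f(y),x-y\rangle\ge g(x,y)\|f(x)-f(y)\|^2,\qquad\forall x,y\in C.$$

**(C)** (Coercivity.) There are $z\in C$ and $\beta,M>0$ such that $\langle f(x),x-z\rangle\ge\beta\|f(x)\|$ for all $x\in C\setminus B(z,M)$.

**(D)** $f$ has no zero in $C$.

Conditions (A), (C) and (D) imply $S\neq\emptyset$ [14, Lemma 3.2]. They also give $S\subseteq B(z,M)$, as one sees by taking $y=z$ in (1.1).

We introduce two conditions that depend only on $u$. Say that $x^*\in S$ *has radius $R>0$ on* $W\subseteq C$ if

$$\langle u(x),x-x^*\rangle\ge\frac R2\|u(x)-u(x^*)\|^2,\qquad\forall x\in W.\tag{E}$$

The second condition is the Minty property, which holds for every pseudomonotone mapping:

$$\langle f(x),x-\bar x\rangle\ge0,\qquad\forall x\in C,\ \bar x\in S.\tag{F}$$

**Remark:** With $v=u(x^*)$, inequality (E) reads $\langle u(x),x-(x^*-Rv)\rangle\ge R$. Thus it says that $\bar B(x^*-Rv,R)$ lies in the Minty half-space $\{y:\langle f(x),y-x\rangle\le0\}$.

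If $f=\nabla\phi$ with $\phi$ convex and $C^1$ on $\mathbb R^n$, it suffices that this ball lies in $\{\phi\le\phi(x^*)\}$. For instance, $\phi(x)=x_2+\max\{x_1-1,0\}^{3/2}$ on $C=\mathbb R\times[0,\infty)$ gives radius $1$ at $x^*=0$. Here $u$ is not locally Lipschitz, so no positive rescaling of $f$ satisfies (B). Conditions (E) and (F) also survive multiplication of $f$ by any positive continuous function, which may destroy monotonicity.

Let $G$ be symmetric positive definite with least eigenvalue $\nu$. Let $\|x\|_G^2=\langle x,Gx\rangle$, and let $P_C$ be the projection in this norm. We call $\{\rho_k\}$ *$\bar\rho$-admissible* if

$$0<\rho_k\le\bar\rho,\qquad\sum_k\rho_k=\infty.$$

Constant steps are included, and so are vanishing ones.

**Algorithm 1** (Auslender). Choose $x^1\in C$ and set
$$x^{k+1}=P_C[x^k-\rho_kG^{-1}u(x^k)].$$

For the second algorithm we take $G=I$ and suppose that $f$ is defined on $\mathbb R^n$. We also suppose that $C=\{c\le0\}$, where $c:\mathbb R^n\to\mathbb R$ is convex and negative at some point (Slater's condition).

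**Algorithm 2** (Fukushima). Choose $x^1\in\mathbb R^n$. Given $x^k$, choose any $w^k\in\partial c(x^k)$ and set
$$C_k=\{y:c(x^k)+\langle w^k,y-x^k\rangle\le0\},\qquad x^{k+1}=P_{C_k}[x^k-\rho_ku(x^k)].$$

Note that $C\subseteq C_k$. The additional condition for Algorithm 2 is:

**(H)** Every solution belongs to a closed ball of positive radius contained in $C$.

## 3. Convergence.

We begin with two lemmas. The first shows what normalization does to (B).

**Lemma 3.1.** *Assume (B) and (D). Let $x^*\in S$, $m=\|f(x^*)\|$ and $v=u(x^*)$. Then, for $x\in C$,*

$$\langle u(x),x-x^*\rangle\ge\frac{m}{\|f(x)\|}\langle v,x-x^*\rangle+m\,g(x^*,x)\|u(x)-v\|^2.\tag{3.1}$$

*If (B) holds on $\mathbb R^n$, then (3.1) holds wherever $f(x)\ne0$. Moreover:*

1. *(F) holds, and $x^*$ has radius $2m\inf_Wg(x^*,\cdot)$ on $W\subseteq C$ whenever this number is positive;*
2. *$f$ is constant on $S$, and $\langle f(x),x-x^*\rangle>0$ for $x\in C\setminus S$.*

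**Proof:** Insert the identity
$$\|f(x)-f(x^*)\|^2=(\|f(x)\|-m)^2+m\|f(x)\|\,\|u(x)-v\|^2$$
in (B), drop the first square and divide by $\|f(x)\|$. This gives (3.1). Assertion 1 follows because $\langle v,x-x^*\rangle\ge0$ on $C$.

Suppose $x\in C$ and $\langle f(x),x-x^*\rangle\le0$, as is the case for every $x\in S$. Then (B) forces $f(x)=f(x^*)$ and $\langle f(x^*),x-x^*\rangle=0$. Hence $x\in S$, which proves assertion 2. ∎

For Algorithm 1 write $u^k=u(x^k)$ and $d^k=x^{k+1}-x^k$. The projection is characterized by

$$\langle Gd^k+\rho_ku^k,y-x^{k+1}\rangle\ge0,\qquad\forall y\in C.\tag{3.2}$$

Expanding the square and using (3.2), we obtain for $y\in C$

$$\|x^{k+1}-y\|_G^2\le\|x^k-y\|_G^2-\|d^k\|_G^2-2\rho_k\langle u^k,x^k-y\rangle-2\rho_k\langle u^k,d^k\rangle.\tag{3.3}$$

The choice $y=x^k$ in (3.2) gives

$$\langle u^k,d^k\rangle\le-\|d^k\|_G^2/\rho_k.\tag{3.4}$$

**Lemma 3.2.** *Assume (D). Let $x^*\in S$ have radius $R$ on a set containing $x^k$. Put $v=u(x^*)$, $\sigma=\nu R$ and*

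$$V(x)=\|x-x^*\|_G^2+2\sigma\langle v,x-x^*\rangle,\qquad\zeta^k=d^k+\rho_kG^{-1}(u^k-v).$$

*If $\rho_k\le\sigma$, then*

$$V(x^{k+1})\le V(x^k)-\Big(\frac\sigma{\rho_k}-1\Big)\|d^k\|_G^2-\frac\sigma{\rho_k}\|\zeta^k\|_G^2.\tag{3.5}$$

**Proof:** By (E),
$$2\langle u^k,x^k-x^*\rangle\ge R\|u^k-v\|^2\ge\sigma\|G^{-1}(u^k-v)\|_G^2.$$
Take $y=x^*$ in (3.3) and add $2\sigma\langle v,d^k\rangle$. This yields

$$\begin{aligned}V(x^{k+1})-V(x^k)\le{}&-\|d^k\|_G^2+2(\sigma-\rho_k)\langle u^k,d^k\rangle\\&-2\sigma\langle u^k-v,d^k\rangle-\sigma\rho_k\|G^{-1}(u^k-v)\|_G^2.\end{aligned}$$

By (3.4), the first two terms on the right sum to at most $-(2\sigma/\rho_k-1)\|d^k\|_G^2$. Completing the square gives (3.5). ∎

Observe that $V(x)\ge\|x-x^*\|_G^2$ on $C$. Up to an additive constant, $V$ is the squared $G$-distance to $x^*-\sigma G^{-1}v$, which for $G=I$ is the center of the ball in (E).

We shall use the following standard fact. If $0\le\alpha_{k+1}\le\alpha_k+\varepsilon_k$, where $\varepsilon_k\ge0$ is summable, and $\liminf\alpha_k=0$, then $\alpha_k\to0$.

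**Theorem 3.3.** *Assume (A) and (D). Let $x^*\in S$ have radius $R$ on a set $W$ containing the iterates of Algorithm 1, for instance $W=C$. Let $\{\rho_k\}$ be $\nu R$-admissible.*

*(i) The sequence $\{x^k\}$ is bounded and has a cluster point in $S$.*

*(ii) If every solution has radius $R$ on $W$, then $\{x^k\}$ converges to a solution.*

*(iii) If (F) holds and $\bar\rho:=\sup\rho_k<\nu R$, then $\{x^k\}$ converges to a solution. Moreover, with $T_N=\sum_{k\le N}\rho_k$,*

$$\min_{k\le N}\frac{\|x^{k+1}-x^k\|_G^2}{\rho_k^2}\le\frac{V(x^1)}{(\nu R-\bar\rho)T_N}.$$

**Proof:** (i) By (3.5), $\{x^k\}$ is bounded and $\sum\|\zeta^k\|_G^2/\rho_k<\infty$. The Cauchy–Schwarz inequality then gives $\sum_{k\le N}\|\zeta^k\|_G=O(\sqrt{T_N})$. Since $u^k$ and $v$ are unit vectors,

$$\langle Gv,d^k\rangle=\langle Gv,\zeta^k\rangle+\frac{\rho_k}2\|u^k-v\|^2.$$

The left side telescopes and has bounded partial sums. Therefore

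$$\sum_{k\le N}\rho_k\Big(\|u^k-v\|^2+\|\zeta^k/\rho_k\|_G^2\Big)=O\big(1+\sqrt{T_N}\big)=o(T_N).$$

Hence, along a subsequence, $u^k\to v$, $\zeta^k/\rho_k\to0$ and $x^k\to\bar x\in C$. Along it we also have $d^k/\rho_k\to0$, and so $x^{k+1}\to\bar x$. Dividing (3.2) by $\rho_k$ and passing to the limit gives $\langle v,y-\bar x\rangle\ge0$ for all $y\in C$. By continuity $u(\bar x)=v$. Thus $\bar x\in S$.

(ii) Apply Lemma 3.2 with $\bar x$ in place of $x^*$. The corresponding values $V(x^k)$ are nonincreasing, tend to $0$ along a subsequence, and dominate $\|x^k-\bar x\|_G^2$. So $x^k\to\bar x$.

(iii) Summing (3.5) gives $(\sigma-\bar\rho)\sum\|d^k\|_G^2/\rho_k\le V(x^1)$, which implies the rate. Since $\rho_kG^{-1}(u^k-v)=\zeta^k-d^k$, we also get $\sum\rho_k\|u^k-v\|^2<\infty$. By (3.4), the numbers

$$\varepsilon_k=-\langle u^k,d^k\rangle=-\langle u^k-v,d^k\rangle-\langle v,d^k\rangle$$

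are nonnegative. The first term on the right is absolutely summable by Cauchy–Schwarz, and the second has bounded partial sums. Thus $\sum\varepsilon_k<\infty$. Now (3.3) and (F) give
$$\|x^{k+1}-\bar x\|_G^2\le\|x^k-\bar x\|_G^2+2\bar\rho\,\varepsilon_k,$$
and hence $x^k\to\bar x$. ∎

We now return to weakly co-coercive mappings.

**Theorem 3.4.** *Assume (A), (B), (D) and $S\ne\emptyset$, and let $m$ be the value of $\|f\|$ on $S$. In each case below, Algorithm 1 converges to a solution for all $\bar\rho$-admissible steps.*

*(a) $g\ge\gamma>0$, $\bar\rho=2\nu\gamma m$, and $x^1\in C$ is arbitrary.*

*(b) $x^1$ lies in a bounded set $X\subseteq C$, and $\bar\rho>0$ is small enough, depending on $X$ and the problem.*

*(c) $S$ is bounded, and $\bar\rho>0$ is small enough, independently of $x^1\in C$.*

*(d) $G=I$, (C) holds, $x^1\in C$ is arbitrary, and $\bar\rho=\min\{\beta,2\xi\}$, where*
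$$\xi=\min\{\|f(x)\|g(x,y):x,y\in C\cap\bar B(z,M+\beta)\}.$$

**Proof:** (a) By Lemma 3.1, every solution has radius $2\gamma m$ on $C$. Apply Theorem 3.3(ii).

(b) Fix $x^*\in S$ and put

$$W=\Big\{x\in C:\|x-x^*\|_G^2\le\sup_{y\in X}\big(\|y-x^*\|_G^2+2\nu\|y-x^*\|\big)\Big\}.$$

This set is compact, and $x^*$ has radius $R=\min\{1,2m\min_Wg(x^*,\cdot)\}$ on it. Take $\bar\rho=\nu R/2$. By Lemma 3.2 and induction, $V(x^k)\le V(x^1)$ and $x^k\in W$ for all $k$. Theorem 3.3(iii) applies.

(c) Fix $x^*\in S$ and $M_0$ with $S\subseteq B(x^*,M_0)$. By (b), it suffices to show that for small $\bar\rho$ every run enters $B(x^*,M_0)$. We may assume that $\Sigma=C\cap\partial B(x^*,M_0)$ is nonempty, since otherwise $C\subseteq B(x^*,M_0)$. By Lemma 3.1,
$$\varepsilon=\min_{y\in\Sigma}\langle u(y),y-x^*\rangle\in(0,M_0].$$

Let $L$ be the subspace parallel to the affine hull of $C$. Choose $z_0$ in the relative interior of $C$ and $\beta_0>0$ such that
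$$Z=z_0+\{w\in L:\|w\|\le\beta_0\}\subseteq C\cap B(x^*,\varepsilon).$$

Let $x\in C\setminus B(x^*,M_0)$ and $y'\in Z$. The segment from $y'$ to $x$ meets $\Sigma$ at a point $y$, and
$$\langle u(y),y-y'\rangle\ge\varepsilon-\|y'-x^*\|>0.$$
Monotonicity along this segment gives $\langle u(x),x-y'\rangle>0$. Minimizing over $y'\in Z$, we obtain

$$\langle u(x),x-z_0\rangle>\beta_0\|u_L(x)\|,$$

where $u_L$ is the orthogonal projection of $u$ onto $L$.

By (3.2), replacing $u^k$ by $u_L(x^k)$ does not change $x^{k+1}$. Also $\|u_L\|\le1$. Hence, if $\rho_k\le\nu\beta_0$ and $x^k\notin B(x^*,M_0)$,

$$\begin{aligned}\|x^{k+1}-z_0\|_G^2&\le\|x^k-z_0\|_G^2-2\rho_k\langle u^k,x^k-z_0\rangle+\rho_k^2\|u_L(x^k)\|^2/\nu\\&\le\|x^k-z_0\|_G^2-\rho_k\langle u^k,x^k-z_0\rangle.\end{aligned}$$

A run that never entered the ball would stay in a compact set on which $\langle u(x),x-z_0\rangle$ has a positive minimum. This contradicts $\sum\rho_k=\infty$.

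(d) We localize as in [14, Lemma 3.4]. Outside $B(z,M)$, condition (C) gives $\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\beta\rho_k$, and every step has length at most $\beta$. So the iterates eventually stay in $W=C\cap\bar B(z,M+\beta)$. Since $S\subseteq W$, every solution has radius $2\xi$ on $W$ by Lemma 3.1. Apply Theorem 3.3(ii) to a tail of the sequence. ∎

For $G=I$, Yang's theorem requires $\inf\rho_k>0$ and $\rho_k\le\min\{\beta,\xi\}$, so it is contained in (d).

The gain in (a) over the classical bound $2\gamma\inf_C\|f\|$ can be arbitrarily large. Take $C=\mathbb R\times[0,\infty)$ and $f(x)=(0,1)+\langle w,x\rangle w$, where $w=(\sin\theta,\cos\theta)$ and $0<\theta<\pi/2$. Then $\gamma=m=1$, whereas $\inf_C\|f\|=\sin\theta$.

**Example 1** (the bounds are sharp). Let $e_1,e_2$ be orthonormal with $Ge_1=\nu e_1$. Let $C=\mathbb Re_1$ and $f(se_1)=(s/\gamma)e_1+me_2$. This mapping is $\gamma$-co-coercive, and its only solution $0$ has radius $R=2\gamma m$. With a constant step $\rho$, Algorithm 1 becomes

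$$s\mapsto s-\frac\rho\nu\,\frac{s}{\sqrt{s^2+\gamma^2m^2}}.$$

For every $\rho>2\nu\gamma m$, the points $\pm\sqrt{\rho^2/(4\nu^2)-\gamma^2m^2}$ form a cycle. So the bounds in Theorems 3.3 and 3.4(a) cannot be increased, for any $G$ when $n\ge2$.

Here (C) holds for every $\beta$, and $\xi=\gamma m$. The example therefore also shows that the bound $\xi$ in [14] must be rescaled when $\nu<1/2$.

**Example 2** (the example of [14]). Let $f(x)=(1-e^{-x_1},2)$, $C=(-\infty,0]\times[0,\infty)$ and $G=I$. The only solution is $0$, and $v=(0,1)$. With $t=-x_1$ and $q=e^t-1$,

$$\|f(x)\|-\langle f(x),v\rangle=\sqrt{q^2+4}-2\le\frac{q^2}{q+2}=q\tanh\frac t2\le\frac{qt}2\le\frac12\langle f(x),x\rangle.$$

So $0$ has radius $2$ on $C$. Theorem 3.3(ii) permits all steps up to $2$, while the bound obtained in [14] is $e^{-4}$.

**Example 3** (boundedness of $S$ is needed in (c)). Let $G=I$ and $C=\{(t,s,0):t\ge1,\ s\in\mathbb R^2\}\subseteq\mathbb R^4$. With $J$ the rotation by a right angle, put

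$$f(t,s,0)=\big(-\tfrac12t^{-3/2}\|s\|^2,\ 2t^{-1/2}s+Js,\ 1\big).$$

For a direction $w=(\alpha,b,0)$,

$$\langle f'w,w\rangle=t^{-1/2}\Big(\tfrac34\|\alpha s/t\|^2-2\langle\alpha s/t,b\rangle+2\|b\|^2\Big)\ge\tfrac16t^{-1/2}\big(\|\alpha s/t\|^2+\|b\|^2\big).$$

On bounded sets, $\|f'w\|^2$ is at most a constant times $\|\alpha s\|^2+\|b\|^2$. Integration along segments shows that $f$ is co-coercive on every bounded subset of $C$, so (B) holds. Clearly (A) and (D) hold, and $S=\{(t,0,0):t\ge1\}$.

Given any constant step $\rho$, start with $t_1>16/\rho^2$ and $s_1\ne0$. Then $t_k$ is nondecreasing and, with $\tau_k=\rho/\|f(x^k)\|$,

$$\|s_{k+1}\|^2=\big((1-2\tau_kt_k^{-1/2})^2+\tau_k^2\big)\|s_k\|^2>0.$$

If the iterates converged to a solution, then $\tau_k\to\rho$. The factor above would tend to a limit at least $1-4\rho t_1^{-1/2}+\rho^2>1$, contradicting $s_k\to0$.

## 4. Convergence of the Relaxed Version.

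The iterates of Algorithm 2 may be infeasible. In this section we therefore assume (A) and (B) on $\mathbb R^n$, together with (D) and $S\ne\emptyset$. Zeros of $f$ outside $C$ are allowed, and all conclusions hold for every choice of subgradients.

**Lemma 4.1.** *Let $x^*\in S$ belong to a closed ball of radius $r$ contained in $C$. Put $R=2g(x^*,x^*)\|f(x^*)\|$ and suppose*

$$0<\bar\rho<\frac{Rr}{R+r}.$$

*Then $x^*$ has a neighborhood from which Algorithm 2 converges to a solution for all $\bar\rho$-admissible steps.*

**Proof:** Translating the origin and rescaling $f$, assume $x^*=0$ and $\|f(0)\|=1$. This changes neither $R$ nor the algorithm. Put $v=f(0)$ and $h(x)=\langle v,x\rangle$.

Since $h\ge0$ on $C$, the ball is $\bar B(rv,r)$ and $c(0)=0$. Each element of $\partial c(0)$ is nonzero by Slater's condition and is normal to this ball at $0$. It is therefore a negative multiple of $v$. Rescale $c$ so that the longest one is $-v$. Then $c\ge-h$ everywhere.

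For $x$ near $0$ and $w\in\partial c(x)$, write $u=u(x)$ and

$$a=\frac w{\|w\|},\quad\delta=\frac{c(x)}{\|w\|},\quad t=-\langle a,u\rangle,\quad p=a+v,\quad q=u+ta.$$

Thus $q$ is the component of $u$ orthogonal to $a$. Below, $o(1)$ tends to zero as $x\to0$, uniformly in $w\in\partial c(x)$ and $\rho\in(0,\bar\rho]$. Since $\partial c$ is locally bounded and has a closed graph,
$$p,\,q,\,\delta=o(1),\qquad t=1+o(1),\qquad\|w\|\le1+o(1).$$

One iteration with step $\rho$ gives

$$x^+=\begin{cases}x-\rho u,&\delta+\rho t\le0,\\x-\delta a-\rho q,&\delta+\rho t>0.\end{cases}\tag{4.1}$$

In both cases $x^+-x=o(1)$, because $\rho\le|\delta|/t$ in the first. In the second case the linearization of $c$ vanishes at $x^+$, so $c(x^+)\ge0$.

*Step 1: a descent inequality when $c(x)\ge0$.* The second case of (4.1) applies. For $y\in C$, the number $\Delta(y)=\langle a,x-y\rangle-\delta$ is nonnegative. Use $x^+-x=-\rho u-(\delta+\rho t)a$ in the cross term, and $\|x^+-x\|^2=\delta^2+\rho^2\|q\|^2$, to get

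$$\begin{aligned}\|x^+-y\|^2={}&\|x-y\|^2+\rho^2\|q\|^2-\delta^2\\&-2\rho\big(\langle u,x-y\rangle+t\delta\big)-2(\delta+\rho t)\Delta(y).\end{aligned}\tag{4.2}$$

Since $r(v+a)\in C$, we have
$$\Delta(0)\ge r(1+\langle a,v\rangle)=\tfrac r2\|p\|^2.$$

Let $b=b(x)=\max\{-h(x),0\}$. Then $c(x)\ge b$, so $\delta\ge(1-o(1))b$. Together with (3.1), this gives

$$\langle u,x\rangle+t\delta\ge\big(\tfrac R2-o(1)\big)\|u-v\|^2-o(1)b.$$

Put
$$Q=R\|u-v\|^2+r\|p\|^2,\qquad\kappa=\frac1R+\frac1r,\qquad\theta=1-\kappa\bar\rho>0.$$
We have $\|q\|\le\|u+a\|\le\|u-v\|+\|p\|$. By Cauchy–Schwarz, both $\|q\|^2$ and $\|p\|\|q\|$ are at most $\kappa Q$. Thus (4.2) with $y=0$ yields

$$\|x^+\|^2\le\|x\|^2-\delta^2-(\theta-o(1))\rho Q+o(1)b.\tag{4.3}$$

Next, $q\perp a$ implies $h(x^+)=h(x)-\delta\langle a,v\rangle-\rho\langle p,q\rangle$. Since $-\langle a,v\rangle=1-o(1)$,

$$b(x^+)\le o(1)b+\kappa\rho Q.\tag{4.4}$$

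Let $\mu=\theta/(4\kappa)$ and $\Phi(x)=\|x\|^2+\mu b(x)$. By (4.3) and (4.4), there is $\eta>0$ such that

$$\Phi(x^+)\le\Phi(x)-\delta^2-\tfrac\theta2\rho Q-\tfrac\mu2b\qquad\text{if }\|x\|\le\eta,\ c(x)\ge0.\tag{4.5}$$

We choose $\eta$ so small that, on $\bar B(0,\eta)$, (4.1) is valid and $t$, $\|f\|$ and $\langle u,v\rangle$ are at least $1/2$.

*Step 2: convergence when $c(x^j)\ge0$ and $\Phi(x^j)\le\eta^2$.* Both inequalities persist for $k\ge j$. By (4.5),
$$\sum_{k\ge j}(\delta_k^2+\rho_kQ_k+b_k)<\infty.$$
Since $\sum\rho_k=\infty$, there is a subsequence with $Q_k\to0$ and $x^k\to\bar x$. As $\delta_k\to0$, we have $\bar x\in C$. Along the subsequence $u(x^k)\to v$ and $a^k\to-v$. Hence $u(\bar x)=v$, and the inequalities $\Delta_k(y)\ge0$ give $\langle v,y-\bar x\rangle\ge0$ on $C$.

So $\bar x\in S$ and $h(\bar x)=0$, and $f(\bar x)=v$ by Lemma 3.1. By monotonicity,
$$\langle f(x^k),x^k-\bar x\rangle\ge h(x^k)\ge-b_k.$$
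Now (4.2) with $y=\bar x$ gives

$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2+\bar\rho(\kappa\rho_kQ_k+4b_k).$$

The error terms are summable, so $x^k\to\bar x$.

*Step 3: the initial iterations.* Choose $\eta_1>0$ such that $\|x\|\le3\eta_1$ implies $\Phi(x)\le\eta^2$ and $\Phi(x^+)\le\eta^2$. Let $\|x^1\|\le\eta_1$.

Suppose $c$ is negative at $x^1,\dots,x^{k+1}$. By induction, the first $k$ steps are all of the first type in (4.1), and

$$0\le h(x^{k+1})\le\eta_1-\tfrac12\sum_{i\le k}\rho_i,\qquad\|x^{k+1}\|\le\eta_1+\sum_{i\le k}\rho_i\le3\eta_1.$$

Since $\sum\rho_k=\infty$, there is a first $j\ge1$ with $c(x^j)\ge0$. For this index $\Phi(x^j)\le\eta^2$, and Step 2 applies. ∎

**Theorem 4.2.** *Assume (A) and (B) on $\mathbb R^n$, (D), (H) and $S\ne\emptyset$, and let $c$ be convex and satisfy Slater's condition.*

*(a) For each bounded $X\subseteq\mathbb R^n$ there is $\bar\rho>0$ such that Algorithm 2 converges to a solution for all $x^1\in X$ and all $\bar\rho$-admissible steps.*

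*(b) If the inequality in (C) holds on $\mathbb R^n\setminus B(z,M)$, then one $\bar\rho>0$ serves for all $x^1\in\mathbb R^n$.*

**Proof:** Write $u^k=u(x^k)$, so that $\|u^k\|\le1$. For $y\in C\subseteq C_k$,
$$\|x^{k+1}-y\|^2\le\|x^k-\rho_ku^k-y\|^2-\operatorname{dist}(x^k-\rho_ku^k,C_k)^2.$$
Also $\operatorname{dist}(x^k,C_k)^2\le2\operatorname{dist}(x^k-\rho_ku^k,C_k)^2+2\rho_k^2$. Hence

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\rho_k\langle u^k,x^k-y\rangle+2\rho_k^2-\tfrac12\operatorname{dist}(x^k,C_k)^2.\tag{4.6}$$

(a) Fix $x^*\in S$ and a ball $K=\bar B(x^*,M_0)$ containing $X$. Let $\Lambda>0$ bound the subgradients of $c$ on $K$. Then $\operatorname{dist}(x^k,C_k)\ge c(x^k)/\Lambda$ when $x^k\in K$.

By (H), the compact set $S\cap K$ is covered by finitely many open neighborhoods furnished by Lemma 4.1. Let $U$ be their union, and take $\bar\rho$ no larger than any of their step bounds. It suffices to show that every run reaches $U$.

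There is $\varepsilon>0$ such that

$$\max\{c(x),\langle u(x),x-x^*\rangle\}\ge\varepsilon,\qquad\forall x\in K\setminus U.$$

Otherwise, compactness and the continuity of $u$ at points of $C$ would give $x\in(C\cap K)\setminus U$ with $\langle u(x),x-x^*\rangle\le0$. This contradicts Lemma 3.1.

Decrease $\bar\rho$ so that
$$\bar\rho\le\varepsilon/2,\qquad\bar\rho(2M_0+2\bar\rho+\varepsilon)\le\varepsilon^2/(2\Lambda^2).$$
Whichever term attains the maximum, (4.6) then gives

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\varepsilon\rho_k\qquad\text{for }x^k\in K\setminus U.$$

So the iterates stay in $K$ until they reach $U$, and they reach it because $\sum\rho_k=\infty$.

(b) Take $\bar\rho\le\beta/2$ valid for $X=B(z,M)$ in (a). Suppose that a run never enters this ball. If $f(x^k)\ne0$, then (4.6) shows that $\|x^k-z\|^2$ decreases by at least $\beta\rho_k$. If $f(x^k)=0$, then $x^{k+1}=P_{C_k}(x^k)$, and the decrease is at least $\operatorname{dist}(x^k,C_k)^2$.

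The run therefore stays in a compact set. By (D), $c$ is bounded below by a positive constant at the zeros of $f$ in this set. So each step of the second kind produces a decrease bounded away from zero, and there are only finitely many of them. The remaining steps contradict $\sum\rho_k=\infty$. ∎

**Example 4** (necessity of (H) and sharpness of Lemma 4.1). Let $\psi:\mathbb R\to[0,\infty)$ be even and convex with $\psi(0)=0$. Fix $R>0$ and put $Y=2\max\partial\psi(1)$. On $\mathbb R^2$ let

$$c(s,y)=\psi(s)-y,\qquad f(s,y)=\Big(\frac{2s}R,\ \min\Big\{1,\,1+\frac{2(y+Y)}R\Big\}\Big).$$

Each component of $f$ is a nondecreasing $(2/R)$-Lipschitz function of its own variable. Thus (A) and (B) hold on $\mathbb R^2$ with $g=R/2$. Condition (C) holds on $\mathbb R^2$ with $z=0$ and $\beta=1$, since $\langle f(x),x\rangle-\|f(x)\|\to\infty$ as $\|x\|\to\infty$. Also (D) holds, $S=\{0\}$ and $\|f(0)\|=1$.

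For $0<s\le1$ and $\ell\in\partial\psi(s)$, put

$$N=\sqrt{1+4s^2/R^2},\qquad\chi(s,\ell)=\frac{N}{1/R+\ell/(2s)},\qquad y=\psi(s)-2s\ell\ge-Y.$$

If $\rho=\chi(s,\ell)$, then

$$(s,y)-\rho\,u(s,y)-\frac\rho N(\ell,-1)=(-s,y).$$

The point $(-s,y)$ lies on the boundary of the half-space generated at $(s,y)$ by the subgradient $(\ell,-1)$. It is therefore the next iterate. By symmetry, the points $(\pm s,y)$ form a cycle of Algorithm 2. We draw two conclusions.

1. Suppose (H) fails. Then $\limsup_{s\to0}\psi(s)/s^2=\infty$. Since $\ell\ge\psi(s)/s$, we get $\inf\chi=0$. The graph of $\partial\psi$ over $(0,1]$ is connected, so $\chi$ takes every sufficiently small positive value. Together with Theorem 4.2, this shows that *in this family, Algorithm 2 converges from every starting point for all sufficiently small constant steps if and only if (H) holds.* In particular, a $C^1$ constraint is not enough: take $\psi(s)=|s|^\alpha$ with $1<\alpha<2$.

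2. Let $\ell_j=1/j!$ and $\psi(s)=\sup_{j\ge1}(\ell_j|s|-r\ell_j^2/2)$. Since $\psi(s)\le s^2/(2r)$, the set $C$ contains $\bar B((0,r),r)$. At $s_j=r(\ell_j+\ell_{j+1})/2$ we have $\partial\psi(s_j)=[\ell_{j+1},\ell_j]$. The values $\chi(s_j,\cdot)$ fill an interval whose endpoints tend to $Rr/(R+r)$ and $R$. So every constant step strictly between these two numbers admits cycles arbitrarily close to the solution, and *the bound in Lemma 4.1 cannot be increased.*

## 5. Conclusion.

Two balls touching a solution govern the use of non-vanishing steps. A ball of radius $R$ in the Minty half-spaces gives the sharp bound $\nu R$ for Auslender's algorithm. For weakly co-coercive mappings, a second ball of radius $r$ inside $C$ gives the sharp local bound $(1/R+1/r)^{-1}$ for Fukushima's algorithm. If every solution has such a second ball, that algorithm also converges globally with small steps, in the sense of Theorem 4.2.

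As in [14], the bounds depend on data that may not be known in advance. The global bounds in Theorems 3.4(b), 3.4(c) and 4.2 come from compactness arguments, and we do not claim that they are sharp.
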